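# THE PRICE OF FEWER BUCKETS IN THE SHORTEST PATH PROBLEM WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The labelling algorithm of Desrochers and Soumis for the shortest path problem with time windows (SPPTW) treats buckets of labels one after another. We determine how much extra work is needed to reduce the number of these sequential rounds. The results concern pure dynamic programs: computations by minima and sums whose wiring does not depend on the costs.

Consider networks with $h$ layers of at most $w\ge4$ nodes, at most $m=hw^2$ arcs, and windows of width at most $d$, where $d\ge h$. Up to powers of $\log d$ in the work and in the thresholds, the least worst-case work in $R$ rounds is $md$ for $R\ge h$, $\;md(\sqrt{wd}+(d+hw)/R)$ for $\sqrt h<R<h$, and $mwd^2$ for $\log h<R<\sqrt h$. Any network with $n$ nodes and total window width $D$ can be solved in $O(\log D)$ rounds with work $O(nD^2\log^3D)$, which is worst-case optimal up to logarithmic factors. The lower bounds use no complexity hypothesis.

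## RÉSUMÉ

Nous déterminons, à des facteurs logarithmiques près, le compromis entre le travail et le nombre d'étapes d'un programme dynamique pur pour le plus court chemin avec fenêtres de temps, dans les réseaux en couches où la largeur permise des fenêtres atteint le nombre de couches. Dans un réseau quelconque, $O(\log D)$ étapes et $O(nD^2\log^3D)$ opérations suffisent, ce qui est presque optimal dans ce modèle.

---

The generalized bucket of Desrochers and Soumis [7] is a set of labels none of which can improve another. These labels can be treated simultaneously, but each bucket must wait for the previous one. In column generation the same network is solved for many cost vectors, so it is worth asking whether the recursion can be reorganized into far fewer rounds with about the same work.

We show that it cannot, as long as it remains a pure dynamic program. We also give an algorithm that attains the lower bounds up to logarithmic factors. Table 1 in section 5 collects the results.

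## 1. THE PROBLEM

A network has $n$ nodes, among them a source $p$ and a sink $q$. Arc $(i,j)$ has a cost $c_{ij}$ and a positive integer duration $d_{ij}$. Node $i$ has an integer window $[a_i,b_i]$, and the window of $p$ is $[0,0]$. Waiting is allowed and nodes may be repeated. We assume that a feasible path from $p$ to $q$ exists and seek the least cost of one. As in [7], $d$ is the maximum and $D$ the sum of the widths $b_i-a_i+1$.

**Definition 1.** A *pure dynamic program* for a network is an acyclic circuit of binary minima and additions, with the arc costs and real constants as inputs, that returns the optimal cost for all nonnegative integer costs. Its wiring may depend in any way on the graph, the durations and the windows. Its *work* is its number of gates. Its number of *rounds* is the largest number of additions on a directed path.

The table implementation of [7] is such a program, with one round per bucket. The definition also allows backward labels, concatenation of labels, and sums of pieces that are not adjacent. It excludes subtraction and decisions based on the costs, such as skipping a dominated label. The programs we construct are correct for all real costs.

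A network is *layered* if its nodes form layers $0,\dots,h$, the first being $\{p\}$ and the last $\{q\}$, and each arc leads from one layer to the next. When layers have at most $w$ nodes we put $m=hw^2$. Ordinary labelling then takes $h$ rounds and work $O(md)$.

## 2. LITERATURE REVIEW

### 2.1 Buckets and parallel labelling

Buckets are due to Denardo and Fox [5]. Sadykov, Uchoa and Pessoa [16] arrange buckets of labels in a dependency graph, and Petersen and Spoorendonk [14] treat independent buckets in parallel. The bidirectional search of Righini and Salani [15] gives $\lceil h/2\rceil+1$ rounds with work $O(md)$. These methods extend labels one arc at a time.

Precomputing short subpaths is a standard way to save rounds (Ullman and Yannakakis [17]). Repeated squaring of the time-expanded network takes work $O(D^3\log D)$. When only the total duration is constrained, a subpath is described by its ends and its duration, and convolution reduces $d^3$ to $d^2$. Windows remove this invariance under time shifts. Section 3 recovers enough of it to obtain the same saving.

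### 2.2 Lower bounds

For sequential algorithms, Abboud et al. [1] give a lower bound on sparse networks under the strong exponential time hypothesis. Kociumaka and Polak [12] treat unit durations under hypotheses since refuted by Alman and Vassilevska Williams [2]. Jukna and Schnitger [10] study the optimality of the Bellman–Ford recursion in a restricted model, and Jukna [9] surveys pure dynamic programs.

Our counting of parse trees follows Jerrum and Snir [8]. The closest result on depth is that of Bhargav et al. [4], which extends Komarath et al. [13]. It expresses the monotone complexity of a fixed pattern through tree decompositions of bounded height. A path pattern corresponds to a fixed number of layers without time constraints, so this gives no dependence on $d$. Related limits on depth reduction are known for specially constructed monotone functions [6] and for reachability [3]. We know of no earlier trade-off in terms of the window width.

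## 3. THE ANCHORED LABELLING ALGORITHM

A path that stays far from the ends of its windows remains feasible when shifted in time, so one computation can serve many departure times. A path that comes close to the end of a window can instead be computed outward from that point, where few times are possible. We combine these two observations at every scale.

### 3.1 Schedules and margins

A *state* is a pair $z=(i,t)$ with $t$ an integer in $[a_i,b_i]$, and $z+\theta$ denotes $(i,t+\theta)$. A *schedule* is a sequence of one or more states in which consecutive states $(i,t),(j,t')$ follow an arc and satisfy $t'-t\ge d_{ij}$.

The *margin* of a state is $\mu(i,t)=\min(t-a_i,b_i-t)$. The margin of a schedule is the least margin of its states. Shifting a schedule by $\theta$ preserves its cost and changes its margin by at most $|\theta|$.

Fix an integer $M\ge1$. A *mesh* is a number $g\in\{1,2,4,\dots\}$.

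**Definition 2.** A set $\mathcal A$ of schedules, independent of the costs, *represents* a set $\mathcal S$ with mesh $g$ and order $\nu\le M$ if

1. every member of $\mathcal A$ has margin at least $(M-\nu)(g-1)$;
2. $\mathcal A$ contains every member of $\mathcal S$ with margin at least $(M+\nu)(g-1)$.

If all these schedules leave the same state, the *forward table* gives for each $z$ the least cost of a member of $\mathcal A$ ending at $z$. *Backward tables* are defined symmetrically.

Raising the order weakens both conditions. With mesh 1 they say only that $\mathcal A\supseteq\mathcal S$. Empty entries, and entries outside the windows, are $+\infty$. They are known in advance and need no gates.

### 3.2 The concept of an anchor

In a layered network, a *block* consists of all schedules from one layer $U$ to a later layer $U'$. We write $V$ for the nodes in these layers and between them. In a general network, a block consists of all schedules with at most $r$ arcs, and $U$, $U'$ and $V$ are the whole node set. Each block is assigned a mesh $\Gamma$, its *cap*.

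**Definition 3.** An *anchor* is a triple $\alpha=(v,u,g)$ in which $g$ is a mesh, $u$ is a multiple of $g$, $\mu(v,u)\ge M(g-1)$, and either

- $g<\Gamma$, $v\in V$ and $\mu(v,u)<5Mg$; or
- $g=\Gamma$ and $v\in U$.

Each anchor has a forward table $F_\alpha$ and a backward table $B_\alpha$, both of mesh $g$. In a layered network they represent the schedules from $(v,u)$ to $U'$ and from $U$ to $(v,u)$. In a general network they represent the schedules with at most $r$ arcs from and to $(v,u)$.

For a table $f$ on the states of $U$ and a mesh $g\le\Gamma$, define the *transfer* $T_gf$ by
$$y(\alpha,\theta)=\min_z\{f(z+\theta)+B_\alpha(z)\},\qquad (T_gf)(z')=\min_{\alpha,\theta}\{y(\alpha,\theta)+F_\alpha(z'-\theta)\}.\tag1$$
Here $\alpha$ ranges over the anchors of mesh $g'\ge g$, and $0\le\theta<g'$. A transfer takes two rounds.

**Theorem 1.** Suppose the anchor tables have order $\nu<M$, and $f$ is a forward table for $\mathcal S$ with mesh $g$ and order $\nu+1$. Then $T_gf$ is a forward table, with the same mesh and order, for the members of $\mathcal S$ followed by a schedule of the block. Exchanging $F$ and $B$ gives the corresponding statement for backward tables.

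**Proof.** Let $\mathcal A$ contain the schedules obtained by joining a schedule of $B_\alpha$ to one of $F_\alpha$ and shifting by $\theta$, for the pairs $(\alpha,\theta)$ in (1). The transfer appends exactly the members of $\mathcal A$. The margin of a concatenation is the smaller of the two margins. It therefore suffices to show that $\mathcal A$ represents the block with mesh $g$ and order $\nu+1$.

A member of $\mathcal A$ has margin at least
$$(M-\nu)(g'-1)-(g'-1)\ge(M-\nu-1)(g-1)\ge0.$$

Conversely, take a schedule of the block with margin $\mu\ge(M+\nu+1)(g-1)$. Let $g'\le\Gamma$ be the largest mesh with $(M+\nu+1)(g'-1)\le\mu$, so that $g'\ge g$. If $g'=\Gamma$, let $(v,t)$ be the first state. Otherwise let it be a state of margin $\mu$; in this case the maximality of $g'$ gives $\mu<4Mg'$.

Shift the schedule back by $\theta=t\bmod g'$. Its margin is still at least $(M+\nu)(g'-1)$, and $\alpha=(v,t-\theta,g')$ is an anchor. The parts before and after $(v,t-\theta)$ are counted in $B_\alpha$ and $F_\alpha$. Hence the original schedule lies in $\mathcal A$. □

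For each mesh below $\Gamma$, a node has at most $10M$ anchors. A node of $U$ has at most $d/\Gamma$ anchors of mesh $\Gamma$, since the intervals $[u,u+\Gamma-1]$ are disjoint and lie in its window. No anchor has mesh above $d$. We choose the caps as follows.

*Layered block of at most $r\le2d$ arcs.* Let $\Gamma$ be the smallest mesh that is at least $d/r$. Then $\Gamma\le2d/r$ and $|V|\le2rw$. There are $O(Mrw\log d)$ anchors, and at most $10M|V|\Gamma+wd=O(Mwd)$ pairs $(\alpha,\theta)$. A transfer takes work $O(Mw^2d^2)$.

*General block.* Take $\Gamma>d$. There are $O(Mn\log2d)$ anchors. At a node of width $d_v$, mesh 1 gives at most $d_v$ pairs. A mesh $g\ge2$ requires $Mg\le2M(g-1)\le d_v$, so these meshes together give at most $20d_v$ pairs. A transfer takes work $O(D^2)$.

### 3.3 The algorithm with wide blocks

**Theorem 2.** For a layered network and $1\le r\le h\le d$, with $d\ge2$, there is a program with at most $r+2\lceil h/r\rceil$ rounds and work $O(md\,(d/r+wr\log d))$.

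**Proof.** Set $M=1$ and cut the network into $\lceil h/r\rceil$ blocks of at most $r$ arcs.

*Step 1. Compute the anchor tables.* For an anchor of mesh $g$, shrink all windows by $g-1$ at both ends. Apply the ordinary recursion
$$f(j,t)=\min_i\{c_{ij}+\min_{s\le t-d_{ij}}f(i,s)\}$$
forward from the anchor, and its mirror image backward. This gives tables of order 0 in $r$ rounds. With running minima, the work is $O(rw^2d)$ per anchor and $O(hrw^3d\log d)$ in total.

*Step 2. Cross the blocks.* Start from the table with the single entry 0 at $(p,0)$ and apply $T_1$ for each block in turn. The work is $O(hw^2d^2/r)$. By Theorem 1, the least entry at $q$ is the optimal cost. □

### 3.4 The algorithm with doubling

**Theorem 3.**

1. A layered network with $2\le h\le d$ has a program with at most $4\lceil\log_2h\rceil+2$ rounds and work $O(mwd^2\log^4d)$.
2. Every network has a program with at most $2\lceil\log_2D\rceil+2$ rounds and work $O(nD^2\log^3D)$.

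**Proof.** 1. Put $J=\lceil\log_2h\rceil$ and $M=J+1$. At level $\nu=0,\dots,J$, cut the network at the layers divisible by $2^\nu$, and use the cap $\Gamma_\nu$ for $r=2^\nu$. We compute the tables of level $\nu$ with order $\nu$. At level 0 every finite entry is 0 or an arc cost.

A block of level $\nu+1$ has two halves; the transfer of a missing half is the identity. An anchor of mesh $g<\Gamma_{\nu+1}\le\Gamma_\nu$ is also an anchor of one half. Extend one of its tables across the other half by $T_g$, and keep its other table.

An anchor of mesh $\Gamma_{\nu+1}$ lies in the first layer. Its backward table is the single entry 0. Its forward table is obtained from this entry by the transfers of the two halves, with mesh $\Gamma_{\nu+1}$.

By Theorem 1 the new tables have order $\nu+1$. A level has $O(Mhw\log d)$ anchors, so it takes four rounds and work $O(M^2mwd^2\log d)$. One transfer $T_1$ at level $J$ gives the answer.

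2. Times increase along a schedule, so it has fewer than $D$ arcs. Put $J=\lceil\log_2D\rceil$ and $M=J+1$, and use the general block with $r=2^\nu$ at level $\nu$. All levels have the same anchors. Applying $T_g$ to each table of mesh $g$ produces the next level, in two rounds and with work $O(MnD^2\log2d)$. We finish with $T_1$ as before. □

## 4. THE LOWER BOUND

Let $w\ge4$ and $d\ge2$, and put
$$k=\lfloor w/2\rfloor,\qquad K=\lceil\log_kd\rceil,\qquad L=(4K+3)(K+1),\qquad\lambda=32L^2.$$
Thus $\lambda=O(\log^4d)$, and $\lambda$ is bounded when $d$ is polynomial in $w$. Throughout this section $\lambda\le h\le d$. We write $A\gtrsim B$ when $A\ge B/O(\log^Cd)$ for an absolute constant $C$.

### 4.1 The network

For $1\le\ell<h$, layer $\ell$ has nodes $(x,\varepsilon)$ with a *digit* $x\in\{0,\dots,k-1\}$ and a *carry* $\varepsilon\in\{0,1\}$. Their window is $[2d\ell,\,2d\ell+d-1]$. All arcs between consecutive layers are present. An arc entering $(x,\varepsilon)$ in layer $\ell$ has duration
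$$2d+\gamma_\ell(x)-\varepsilon d,\qquad\text{where }\gamma_\ell(x)=\big(xk^{\ell\bmod K}\big)\bmod d.$$
Arcs entering $q$ have duration $2d$. The window of $q$ is the instant $2dh+\eta$, where $\eta$ is a most frequent value of $\sum_\ell\gamma_\ell(x_\ell)\bmod d$. All durations are at least $d$, so the buckets of [7] are the layers.

A feasible path is *tight* if its durations sum to $2dh+\eta$. It cannot wait. Its *offset* at layer $\ell$, meaning its arrival time minus $2d\ell$, is therefore $(\gamma_1(x_1)+\dots+\gamma_\ell(x_\ell))\bmod d$. The digits determine the carries, so tight paths correspond bijectively to digit sequences with total residue $\eta$.

All probabilities below refer to independent uniform digits. Over $K$ consecutive layers, $\sum x_\ell k^{\ell\bmod K}$ is uniform on $k^K\ge d$ consecutive integers. Hence
$$\text{the sum of }\gamma_\ell\text{ over }K\text{ consecutive layers takes each residue with probability in }[\tfrac1{2d},\tfrac2d].\tag2$$

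Let $\Lambda=4K\ln(4h^2d)$. A tight path is *typical* if any $s>\Lambda$ consecutive intermediate layers contain an offset below $\Lambda d/s$ and an offset above $d-1-\Lambda d/s$.

**Lemma 1.** A digit sequence gives a typical path with probability at least $1/(2d)$.

**Proof.** An interval of $s>\Lambda$ layers contains at least $s/(2K)$ disjoint groups of $K$ consecutive layers. By (2), the last offset of each group falls in a prescribed one of the two ranges with conditional probability at least $\Lambda/(2s)$. The range is thus missed with probability at most $e^{-\Lambda/4K}=1/(4h^2d)$. There are at most $2h^2$ such events, and the total residue is $\eta$ with probability at least $1/d$. □

### 4.2 Paths and parse trees

Fix a program for this network with at most $R$ rounds. We first remove its constants, by an argument used in [11]. Multiplying the costs by an integer tending to infinity shows that the program stays correct when all constants are set to 0. For nonnegative costs, the rules $x+0=x$ and $\min(x,0)=0$ then eliminate the zeros.

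A *parse tree* is obtained by unfolding the circuit from its output, keeping one input of each minimum and both inputs of each addition. The output is the least sum of leaf costs over all parse trees.

**Lemma 2.** Every parse tree has at least $h$ leaves, and if it has exactly $h$ they form a feasible path. Every feasible path arises in this way.

**Proof.** Give cost 0 to the arcs of a parse tree and 1 to the others. The output is 0, so the leaves contain a feasible path. Next give cost 1 to the arcs of a feasible path $P$ and $h+1$ to the others. Some parse tree has value $h$. It has exactly $h$ leaves, all in $P$, so they form $P$. □

Choose one such tree for each typical path. The arc entering layer $\ell$ is said to have *position* $\ell$.

**Lemma 3.** Two subtrees of chosen trees rooted at the same gate have the same positions and the same total duration. Replacing one by the other gives a tight path.

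**Proof.** Either replacement gives a parse tree. By Lemma 2 the two subtrees have equally many leaves, and both replacements give feasible paths. The positions therefore agree. Since the original paths are tight, neither replacement can increase the duration. □

In particular, a gate occurs at most once in a chosen tree. After suppressing the minima, each chosen tree is a binary tree with $h$ leaves and height at most $R$.

Define the *weight* $\omega$ of an addition that occurs in these trees as the number of typical paths divided by the number of those whose tree contains it. The average total weight of a chosen tree equals the number of additions that occur. It thus suffices to bound the weight of every chosen tree from below.

### 4.3 The weight of an addition

By Lemma 3, an addition determines the sets $X,Y$ of positions under its two inputs. Put $S=X\cup Y$ and let $Z$ contain the other positions. A set is *long* if it has at least $L$ positions. The first $K+1$ and the last $K+1$ positions are the *end positions*. The addition is *central* if $S$ contains none of them.

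**Lemma 4.** Suppose $X$ is long.

1. If $Z$ is long, then $\omega\ge k^2d/8$. If $Y$ is also long, then $\omega\ge k^2d^2/16$.
2. If the addition is central, then $\omega\gtrsim k^3d\,|S|$. If $Y$ is also long, then $\omega\gtrsim k^3d^2|S|$.
3. If $Z$ is long, $|Y|\ge2$ and $d=k^K$, then $\omega\ge k^3d/8$.

**Proof.** Layer $\ell$ is *inner* to a set containing both positions $\ell$ and $\ell+1$. An intermediate layer that is inner to none of $X,Y,Z$ is a *cut*. Let $\beta$ be the number of cuts. The three sets together have $\beta+1$ *runs*, that is, maximal intervals of positions.

Apply Lemma 3 to the two inputs. All typical paths using the addition visit the same node at each cut, since exchanged pieces must join up. They also have the same duration on each of $X,Y,Z$. So their digits at the cuts are fixed, and the sum of $\gamma_\ell$ over the inner layers of each set has a fixed residue.

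These conditions involve disjoint sets of digits. Let $\rho_X,\rho_Y,\rho_Z$ be the probabilities of the conditions on the inner digits. Lemma 1 gives
$$\omega\ge\frac{k^\beta}{2d\,\rho_X\rho_Y\rho_Z}.\tag3$$
If $\beta\ge4K+3$, then $\omega\ge k^3d^3/2$, which proves all claims because $|S|\le d$. Otherwise there are at most $4K+3$ runs. A long set then has a run of at least $K+1$ positions, so its $\rho$ is at most $2/d$ by (2).

Claim 1 follows since $\beta\ge2$. In claim 3, either $\beta\ge3$ or $Y$ is a single run. In the latter case $Y$ has an inner layer, and $\rho_Y\le1/k$ because $\gamma_\ell$ is injective when $d=k^K$.

In claim 2, $Z$ has at least two runs, so $\beta\ge3$. Some run of $S$ has $s\ge|S|/(8K+6)$ inner layers. Fix a typical path $P$ using the addition, and let $P'$ be any such path. Let $\delta$ be the duration of the $Z$-arcs of $P'$ before this run, minus the same quantity for $P$.

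By Lemma 3, the $S$-arcs of $P$ and the $Z$-arcs of $P'$ form a tight path. Its offsets along the run are those of $P$ plus $\delta$, and they lie in $[0,d-1]$. As $P$ is typical, $|\delta|<\Lambda d/s$. This also holds trivially when $s\le\Lambda$.

We thus have a second condition on the inner digits of $Z$: the sum of $\gamma_\ell$ over those before the run lies in a fixed set of at most $3\Lambda d/s$ residues. Expose the digits of layers $1,\dots,K$ next to last and those of layers $h-K,\dots,h-1$ last. All these layers are inner to $Z$. By (2), the first group meets the new condition with probability at most $6\Lambda/s$. The second group then gives the required total residue with probability at most $2/d$. Hence (3) holds with $\rho_Z\le12\Lambda/(sd)$, which proves claim 2. □

### 4.4 The weight of a tree

**Theorem 4.** The number $W$ of additions in any program for this network with at most $R$ rounds satisfies:

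1. $W\gtrsim md$, for every $R$;
2. $W\gtrsim md\,\big(\sqrt{wd}+(d+hw)/R\big)$, if $R\le h/\lambda$;
3. $W\gtrsim mwd^2$, if $R\le\sqrt{h/\lambda}$.

**Proof.** Take a chosen tree. Call a vertex *long* if it has at least $L$ leaves, and a *fork* if both its children are long. Removing the $G$ long vertices leaves $G+1$ subtrees of fewer than $L$ leaves each, so $G\ge h/L-1$.

1. At least $(G-1)/2$ vertices have a long child. The vertices whose $Z$ is not long have more than $h-L\ge h/2$ leaves, so they form a chain of at most $L$ vertices. Lemma 4.1 therefore applies to at least $h/(2L)-1-L\ge h/(4L)$ vertices.

2. Let $\varphi$ be the number of forks. Exactly $\varphi+1$ long vertices have no long child, and their paths to the root cover all long vertices. Thus $\varphi+1\ge G/R\ge h/(2LR)\ge4$. At most one fork belongs to the chain above, since the $Z$ of a lower fork contains a long child of an upper one. By Lemma 4.1 the tree has weight
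$$\gtrsim(\varphi+1)k^2d^2\gtrsim md^2/R.\tag4$$

Delete the leaves at end positions and all their ancestors. This leaves at most $(2K+2)R\le LR$ subtrees, all of whose additions are central. Those with fewer than $4L$ leaves hold at most $4L^2R\le h/8$ leaves. The others have sizes $s_1,\dots,s_t$ with $\sum s_i\ge h/2$ and $t\le\min(LR,\varphi+1)$.

In such a subtree of size $s$, descend from its root, always to the larger child, and consider the vertices met that have at least $s/2$ leaves. Each has a long child. If one is a fork, Lemma 4.2 gives it weight $\gtrsim k^3d^2s\ge k^3ds^2$. Otherwise each step sheds fewer than $L$ leaves, so there are at least $s/(2L)$ such vertices, each of weight $\gtrsim k^3ds$. Summing over the subtrees, the tree has weight
$$\gtrsim k^3d\sum s_i^2\gtrsim k^3dh^2/t.\tag5$$
Since $t\le LR$, (5) gives the term $md\cdot hw/R$. Since $t\le\varphi+1$, the geometric mean of (5) and the first bound in (4) gives $md\sqrt{wd}$.

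3. Now the central subtrees with fewer than $4LR$ leaves hold at most $4L^2R^2\le h/8$ leaves, and the others hold at least $h/2$. In each of the others the descent must meet a fork, because $s/(2L)>R$. This fork has weight $\gtrsim k^3d^2s$. The sum is $\gtrsim hk^3d^2$. □

For polynomial window widths, the extra work can begin just beyond the factor two saved by bidirectional search.

**Theorem 5.** If $d=k^K$, then
$$W\ge\frac{k^2d}{16}\min\Big\{d,\ \frac{k(h-2R-5L)}L\Big\}.$$
In particular, fix $K$ and $\epsilon>0$, and let $h$ be large with $hk\le d$. Then $R\le(\frac12-\epsilon)h$ requires work $\Omega(mwd)$.

**Proof.** We may assume $h>2R+5L$. Take the lowest vertex whose $Z$ is not long. Its larger child has more than $(h-L)/2$ leaves. Descend from that child, always to the larger child, through the vertices with at least $2L$ leaves. Each has a long child and a long $Z$, and together they shed more than $(h-5L)/2$ leaves in at most $R$ steps.

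If one of them is a fork, apply Lemma 4.1. Otherwise at least $(h-2R-5L)/(2L)$ of them shed two or more leaves, and Lemma 4.3 applies to each. □

## 5. THE COMPLEXITY OF THE PROBLEM

Suppose $6\sqrt h\le R\le h$. In Theorem 2, choose the integer $r\in[8h/R,R/2]$ closest to $\sqrt{d/w}$. The program has at most $R$ rounds, and $d/r+wr=O(\sqrt{wd}+(d+hw)/R)$. Together with Theorems 3 and 4, this proves the following table.

**Table 1: Least worst-case work of a pure dynamic program on layered networks with $w\ge4$ and $\lambda\le h\le d$, up to a factor $\log^{O(1)}d$**

| Rounds | Work | Attained by |
|---|---|---|
| $R\ge h$ | $md$ | table implementation of [7] |
| $6\sqrt h\le R\le h/\lambda$ | $md\,\big(\sqrt{wd}+(d+hw)/R\big)$ | Theorem 2 |
| $4\lceil\log_2h\rceil+2\le R\le\sqrt{h/\lambda}$ | $mwd^2$ | Theorem 3 |

For general networks, let $\lambda_0=O(\log^4d)$ be the value of $\lambda$ for $k=2$, which is its largest value. Take $h=\lambda_0R^2$ and $w=\lfloor n/h\rfloor$. Whenever $h\le\min(d,n/4)$, Theorem 4.3 gives a network with at most $n$ nodes and $D\le nd$ that requires work
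$$\gtrsim n^3d^2/R^4\ge nD^2/R^4.$$
With $n$ and $d$ polynomially related, this shows that Theorem 3.2 is optimal up to logarithmic factors among programs with polylogarithmically many rounds.

The windows themselves account for part of this work. Suppose instead that the only constraint is a bound $d$ on the total duration. A block then needs one entry per pair of end nodes and duration. We can label blocks of $\lfloor R/2\rfloor$ arcs with total work $O(mwd)$, and merge them pairwise by $O(h/R)$ convolutions of work $O(w^3d^2)$ each. In the last range of Table 1 the total is $O(mwd^2/R)$. Time windows therefore cost an additional factor of about $R$ there, although both problems have the same sequential bound $O(md)$.

## 6. CONCLUSION

On the layered networks of Table 1, the table implementation of Desrochers and Soumis has optimal work among pure dynamic programs, up to logarithmic factors. Reducing its rounds by a factor $\lambda$ or more makes the work quadratic in the window width. Anchors attain the resulting bounds up to logarithmic factors and avoid the cubic work of repeated squaring.

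The lower bounds do not cover algorithms that branch on the costs or use subtraction. Whether such algorithms can achieve a better trade-off is left open.

## REFERENCES

[1] ABBOUD, A., BRINGMANN, K., HERMELIN, D. and SHABTAY, D., SETH-based lower bounds for subset sum and bicriteria path. ACM Transactions on Algorithms 18 (2022) 6:1-6:22.

[2] ALMAN, J. and VASSILEVSKA WILLIAMS, V., Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[3] BERNSTEIN, A., FLEISCHMANN, H., HAEUPLER, B., HOPPENWORTH, G. and SARANURAK, T., Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043 (2026).

[4] BHARGAV, C.S., CHEN, S., CURTICAPEAN, R. and DWIVEDI, P., Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894 (2025).

[5] DENARDO, E.V. and FOX, B.L., Shortest-route methods: 1. Reaching, pruning and buckets. Operations Research 27 (1979) 161-186.

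[6] DE REZENDE, S.F., FLEMING, N., JANETT, D.A., NORDSTRÖM, J. and PANG, S., Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267 (2024).

[7] DESROCHERS, M. and SOUMIS, F., A generalized permanent labelling algorithm for the shortest path problem with time windows. Publication 394A, Centre de recherche sur les transports, Université de Montréal (1986).

[8] JERRUM, M. and SNIR, M., Some exact complexity results for straight-line computations over semirings. Journal of the ACM 29 (1982) 874-897.

[9] JUKNA, S., Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065 (2014).

[10] JUKNA, S. and SCHNITGER, G., On the optimality of Bellman–Ford–Moore shortest path algorithm. Theoretical Computer Science 628 (2016) 101-109.

[11] JUKNA, S. and SEIWERT, H., Approximation limitations of pure dynamic programming. arXiv:2012.12831 (2020).

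[12] KOCIUMAKA, T. and POLAK, A., Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325 (2022).

[13] KOMARATH, B., PANDEY, A. and RAHUL, C.S., Monotone arithmetic complexity of graph homomorphism polynomials. Algorithmica 85 (2023).

[14] PETERSEN, B. and SPOORENDONK, S., A parallel pull labelling algorithm for the resource constrained shortest path problem. arXiv:2511.01397 (2025).

[15] RIGHINI, G. and SALANI, M., Symmetry helps: bounded bi-directional dynamic programming for the elementary shortest path problem with resource constraints. Discrete Optimization 3 (2006) 255-273.

[16] SADYKOV, R., UCHOA, E. and PESSOA, A., A bucket graph-based labeling algorithm with application to vehicle routing. Transportation Science 55 (2021) 4-28.

[17] ULLMAN, J.D. and YANNAKAKIS, M., High-probability parallel transitive-closure algorithms. SIAM Journal on Computing 20 (1991) 100-125.
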